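# Which Distributions Can Be Reliably Clustered? A Converse Theorem for Bernoulli Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bernoulli Mixture Model (BMM) can be clustered by searching for groups of samples inside which the dimensions are independent. We determine which distributions admit such groups, without assuming a mixture model. Erase a random fraction $\gamma$ of the dimensions, split the erased ones into two halves, and let $\kappa$ be the mutual information between the halves given the rest. We prove that a distribution has a clustering that is nearly pure, and nearly recoverable after the erasure, if and only if $\kappa$ is small. The best achievable error lies between $\kappa$ and $C\kappa/\gamma^2$, where $C$ is an absolute constant, and both bounds are tight. They do not depend on the dimension, the alphabets, or the number and weights of the clusters. The clustering is essentially unique, and a penalized entropy criterion recovers it from samples with a non-asymptotic guarantee that holds for every distribution on binary vectors.

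## 1 Introduction

Guarantees for model-based clustering usually start from the premise that the data come from a mixture of a known form. For binary data, the standard form is the BMM, or latent class model [1]:
$$
P(x)=\sum_{k=1}^K w_k\prod_{\ell=1}^L p_{k\ell}^{\,x_\ell}(1-p_{k\ell})^{1-x_\ell},\qquad x\in\{0,1\}^L .
$$
Najafi, Motahari and Rabiee [2] showed that such data can be clustered reliably when $K$ is unknown. They assume a known lower bound on the weights, and that any two components differ by at least $\delta$ in at least $\mathcal L$ dimensions. Their method uses the fact that mixing distinct components creates dependence between dimensions. A cluster is accepted as *pure* when its total correlation [3] is small on every small set of dimensions.

The idea that a cluster is a group in which the dimensions are independent makes sense for any distribution. It leads to three questions that precede any model. Which distributions have pure and reliable clusters? Does the distribution determine them? Can they be found without assumptions on their number, weights or separation?

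We answer all three. Theorem 1 shows that one conditional mutual information between observed dimensions determines the quality of the best clustering, up to a constant factor. Thus a condition that mentions no latent variable forces a mixture structure, whose number of components may be exponential in $L$. Theorem 2 shows that the clusters are essentially unique. Theorem 3 recovers them from samples. As in [2], the results are information-theoretic and do not address running time.

Section 2 reviews earlier work. Section 3 states the results, Section 4 derives them from three lemmas, and Section 5 concludes. The lemmas are proved in Appendix A.

## 2 Related Works

Most of the theory of BMMs works inside the model. Examples are generic identifiability [4], parameter identification under separation [5], and the clustering guarantee of [2]. Entropy criteria for categorical clustering go back at least to [6], and total correlation is used to construct latent factors in [7].

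The existence of latent classes is an older question. Conditional independence alone imposes no restriction, since the observation itself can serve as the latent variable [8]. For infinite sequences of items, Junker and Ellis [9] characterize monotone one-dimensional latent trait models by two conditions. One of them, *vanishing conditional dependence*, is a qualitative predecessor of ours. For three fixed variables, exact conditional independence of each pair given the third yields a common part; see [10].

The closest quantitative results decompose a measure into nearly independent pieces. Austin [11] proves that a measure with dual total correlation $D\le\delta^3L$ is a mixture whose label carries information at most $D$, and whose components are on average within $2\delta$ of product measures in normalized transportation distance. Eldan [12] controls the covariance matrices of the components. These results concern weaker notions of purity, and they do not provide a recoverable or unique label. Theorem 1 bounds the unnormalized total correlation, by a quantity that can be arbitrarily small while the entropy of the label is arbitrarily large.

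Wentworth and Lorell [13] study *natural latents*, which make the observables independent and can be recovered from each of them. Our two requirements are of the same kind, and the first part of Theorem 2 is an erasure version of their uniqueness theorem. In online notes, they also asked whether a randomized natural latent for two observables can be made deterministic at linear cost. We recall an informal announcement of a positive answer, which used the optimal randomized latent and exponential clocks as our Lemma 3 does, but we have no citable source for it. We claim no priority for that case and use no result from it.

Our proofs also borrow conditionally independent copies from [14, 10], the optimality conditions for mixture likelihoods from [15], the exponential race from [16, 17], and complexity penalization from [18].

## 3 Main Result

Let $X=(X_1,\dots,X_L)$ have an arbitrary law $P$ on a product of finite alphabets. Logarithms are natural. A *label* is a finite-valued random variable $Z$ jointly distributed with $X$. A *clustering* is a label that is a function of $X$. The total correlation left by a label is
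$$
\mathrm{TC}(X|Z):=\sum_{\ell=1}^L H(X_\ell|Z)-H(X|Z)=\sum_z \mathbb P(Z=z)\,\mathrm{KL}(P_z\|q_z),
$$
where $P_z$ is the law of $X$ given $Z=z$ and $q_z$ is the product of its marginals.

Fix $\gamma\in(0,1]$. Independently of everything else, put each dimension into one of three sets $A,B,S$, with probabilities $\gamma/2,\ \gamma/2,\ 1-\gamma$. An information quantity involving random sets is computed for fixed sets and then averaged.

**Definition 1 (Defect).** The defect of a label $Z$ is
$$
\mathrm{def}_\gamma(Z):=\mathrm{TC}(X|Z)+H(Z|X_S).
$$

The first term measures impurity. Taken alone, it is minimized by making every point its own cluster, which [2] excludes by bounding $K$. The second term replaces that bound. It requires the label to survive the loss of a $\gamma$ fraction of the dimensions.

**Definition 2 (Cross-information).** The cross-information of $P$ is
$$
\kappa_\gamma:=I(X_A;X_B\mid X_S).
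$$

**Theorem 1 (Characterization of clusterability).** *There is an absolute constant $C$ such that, for every $L$, all finite alphabets, every $P$ and every $\gamma\in(0,1]$:*

1. *every label $Z$ satisfies $\mathrm{def}_\gamma(Z)\ge\kappa_\gamma$;*
2. *some clustering $W$ satisfies $\mathrm{def}_\gamma(W)\le C\kappa_\gamma/\gamma^2$.*

*For every $\gamma$, both bounds on the least defect of a clustering are tight up to absolute factors.*

By convexity of the divergence, $\mathrm{KL}\big(P\,\|\sum_w\mathbb P(W=w)q_w\big)\le\mathrm{TC}(X|W)$. Hence every distribution on $\{0,1\}^L$ is within divergence $C\kappa_\gamma/\gamma^2$ of a BMM.

We compare labels by their variation of information [19], $\mathrm{VI}(Z,\tilde Z):=H(Z|\tilde Z)+H(\tilde Z|Z)$.

**Theorem 2 (Uniqueness and number of clusters).** *Any two labels $Z,\tilde Z$, under any joint law with $X$, satisfy*
$$
\mathrm{VI}(Z,\tilde Z)\le\frac{\mathrm{def}_\gamma(Z)+\mathrm{def}_\gamma(\tilde Z)}{\gamma}.
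$$
*Moreover,*
$$
\left|H(Z)-\frac{H(X_S)-(1-\gamma)H(X)}{\gamma}\right|\le\frac{\mathrm{def}_\gamma(Z)}{\gamma}.
$$

So all labels of small defect nearly agree, and their effective number of clusters $e^{H(Z)}$ is determined by two entropies of the observed vector.

### 3.1 Algorithm

Let $X^{(1)},\dots,X^{(n)}$ be i.i.d. binary vectors with law $P$, and let $H_b$ be the binary entropy function.

> **Algorithm 1: Clustering by tempered entropy minimization**
>
> *Inputs:* the dataset and $\gamma$.
>
> 1. Set $\theta=1-\gamma/2$ and $\lambda=(L+2)\log(n+1)/n$.
> 2. For every $k$ and every partition of the rows into $k$ nonempty groups, compute the group proportions $\hat\pi_j$, the frequencies $\hat p_{j\ell}$, and
> $$\hat J=\sum_{j=1}^k\hat\pi_j\Big(\log\frac1{\hat\pi_j}+\theta\sum_{\ell=1}^L H_b(\hat p_{j\ell})\Big).$$
> 3. Keep the first partition that minimizes $\hat J+2\lambda k$. Let $\hat q_j$ be the product law with frequencies $(\hat p_{j\ell})_\ell$.
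> 4. *Output:* assign each row $x$ to the smallest $j$ that maximizes $\hat\pi_j\,\hat q_j(x)^\theta$.

For $\theta=1$, $\hat J$ is the usual negative classification log-likelihood. Lemma 1 shows that taking $\theta<1$ accounts for reliability.

**Theorem 3 (Clustering without a model).** *Let $Z$ be any label of $X\in\{0,1\}^L$, and let $(X^{(i)},Z^{(i)})_{i\le n}$ be i.i.d. copies of $(X,Z)$. Let $K_n$ be the expected number of distinct values among the $Z^{(i)}$. Let $\widehat{\mathrm{VI}}$ be the variation of information, under the uniform law on the rows, between these unobserved labels and the output of Algorithm 1. Then*
$$
\mathbb E\,\widehat{\mathrm{VI}}\le\frac1\gamma\left(4\,\mathrm{def}_\gamma(Z)+\frac{6K_n(L+2)\log(n+1)}{n}\right).
$$

Every probability vector $p$ has $1-\max_k p_k\le H(p)$. Therefore $\widehat{\mathrm{VI}}$ bounds the fraction of rows that differ from the most common true label of their output cluster. It also bounds the corresponding fraction with the roles reversed, so splitting a true cluster counts as an error. For the clustering of Theorem 1, the first term is $O(\kappa_\gamma/\gamma^3)$.

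### 3.2 Discussions

*Separable BMMs.* Let $Z$ be the true label of an $(\mathcal L,\delta)$-separable BMM with components $P_k$. Then $\mathrm{TC}(X|Z)=0$. Applying $\log(1+\sum_j u_j)\le\sum_j\sqrt{u_j}$ to the posterior odds gives
$$
H(Z|X_S)\le\sum_{j\ne k}\sqrt{w_jw_k}\;\mathbb E_S\sum_{x_S}\sqrt{P_j(x_S)P_k(x_S)}\le Ke^{-(1-\gamma)\mathcal L\delta^2/2},
$$
because each separating dimension has Hellinger affinity at most $1-\delta^2/2$. For $\gamma=1/2$, Theorem 3 gives expected error at most $8Ke^{-\mathcal L\delta^2/4}+12K(L+2)\log(n+1)/n$, with no minimum weight. This is not directly comparable with [2], whose guarantee holds for each cluster and whose sample size is logarithmic in $L$ under its assumptions.

*Low-order marginals do not suffice.* Let $X$ be uniform on the strings of even weight. Every proper marginal is a product law. However, $I(X_A;X_B|X_S)=\log2$ whenever $A$ and $B$ are nonempty. For fixed $\gamma$ and large $L$, every label therefore has defect at least $\log 2-o(1)$.

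*The endpoint $\gamma=1$.* Here $S$ is empty. Theorem 1 then says that $\min_W\{H(W)+\mathrm{TC}(X|W)\}$ equals, up to an absolute factor, the mutual information between two random halves of $X$. That information is at most the dual total correlation used in [11].

## 4 Proof of the Theorems

Let $S_s$ contain each dimension independently with probability $s$, and put $f(s):=H(X_{S_s})$. Then $f(0)=0$ and
$$
f'(s)=\sum_\ell H\big(X_\ell\,\big|\,X_{S_s\setminus\{\ell\}}\big). \tag{1}
$$
The right side is nonincreasing in $s$, so $f$ is concave. The same facts hold for $f_U(s):=H(X_{S_s}|U)$, for any label $U$. We have
$$
\kappa_\gamma=2f(1-\gamma/2)-f(1-\gamma)-f(1), \tag{2}
$$
and differentiating shows that $\kappa_\gamma$ is nondecreasing in $\gamma$.

The first lemma relates the defect to the population version of the criterion in Algorithm 1.

**Lemma 1.** *Let $\theta=1-\gamma/2$. For a label $Z$, put $J(Z)=H(Z)+\theta\sum_\ell H(X_\ell|Z)$ and $\Delta(Z)=J(Z)-f(\theta)$. Then $\Delta(Z)\ge0$ and*
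$$
\kappa_\gamma+\Delta(Z)\le\mathrm{def}_\gamma(Z)\le\kappa_\gamma+2\Delta(Z).
$$

For a label $Z$ of a vector, $Z'$ denotes a second draw from the same conditional law, independent of $Z$ given that vector. The second lemma constructs a randomized label from small cross-information. Its main ingredient is a single sweep of a block Gibbs sampler.

**Lemma 2.** *There is a label $Z$ with*
$$
\mathrm{TC}(X|Z)+I(X;Z|Z')+I(X;Z|X_S)\le 90\,\kappa_\gamma/\gamma^2 .
$$

This label may contain a great deal of irrelevant randomness. The third lemma extracts a partition from it, losing only an absolute factor.

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that for every label $Z$ there is a clustering $W$ with*
$$
\mathrm{TC}(X|W)+H(W|Z)\le C_0\big[\mathrm{TC}(X|Z)+I(X;Z|Z')\big].
$$

**Proof of Theorem 1.** Part 1 follows from Lemma 1. For part 2, apply Lemma 3 to the label $Z$ of Lemma 2. Since $W$ is a function of $X$,
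$$
H(W|X_S)\le H(W|Z)+I(X;Z|X_S).
$$
Hence $\mathrm{def}_\gamma(W)\le90C_0\kappa_\gamma/\gamma^2$.

For tightness, let $X_1,X_2$ be uniform bits and $L=2$, so that $\kappa_\gamma=\frac{\gamma^2}2I(X_1;X_2)$. If $X_1=X_2$, the clustering $W=X_1$ has defect $\gamma^2\log2=2\kappa_\gamma$.

Now let $\mathbb P(X_1=X_2)=(1+\eta)/2$ with $0<\eta\le1/2$. The constant clustering has defect $I(X_1;X_2)$. Every other clustering has defect at least $\gamma^2H(W)\ge\gamma^2H_b(1/8)$, since $S$ is empty with probability $\gamma^2$. For small $\eta$, the least defect is therefore $I(X_1;X_2)=2\kappa_\gamma/\gamma^2$. ∎

**Proof of Theorem 2.** Subadditivity gives $H(X_S|\tilde Z)\le(1-\gamma)\sum_\ell H(X_\ell|\tilde Z)$, and so
$$
H(X|X_S,\tilde Z)\ge\gamma H(X|\tilde Z)-\mathrm{TC}(X|\tilde Z).
$$
Concavity of $f_{(Z,\tilde Z)}$ gives $H(X|X_S,Z,\tilde Z)\le\gamma H(X|Z,\tilde Z)$. Subtracting,
$$
H(Z|X_S,\tilde Z)-H(Z|X,\tilde Z)=I(X;Z|X_S,\tilde Z)\ge\gamma I(X;Z|\tilde Z)-\mathrm{TC}(X|\tilde Z).
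$$
Since $H(Z|\tilde Z)=I(X;Z|\tilde Z)+H(Z|X,\tilde Z)$, it follows that
$$
\gamma H(Z|\tilde Z)\le H(Z|X_S)+\mathrm{TC}(X|\tilde Z).
$$
Adding the inequality with the labels exchanged proves the first claim.

For the second claim, identity (A.1) in the appendix gives
$$
f(1-\gamma)-(1-\gamma)f(1)-\gamma H(Z)=(1-\gamma)\big[t(1)+e(1)\big]-\big[t(1-\gamma)+e(1-\gamma)\big].
$$
Both brackets lie in $[0,\mathrm{def}_\gamma(Z)]$, by the monotonicity of $t$ and $e$ noted there. ∎

**Proof of Theorem 3.** Let $M$ be the table of group sizes and column counts of the selected partition, and let $k$ be its number of groups. There are at most $(n+1)^{k(L+1)}$ tables with $k$ groups, so $\sum_M e^{-n\lambda k}\le1$. Hence $H(M)\le n\eta$, where $\eta:=\lambda\,\mathbb Ek$.

Choose a row uniformly at random. Denote its vector, true label and output label by $X,Z,\hat W$. The pair $(X,Z)$ has its original law, and independence of the rows gives
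$$
I(X,Z;M)\le\frac1n\sum_{i=1}^n I(X^{(i)},Z^{(i)};M)\le \frac{H(M)}n\le\eta .
$$
A superscript $M$ will mean that a quantity is computed under the conditional law given $M$ and then averaged. The last display and (2) imply
$$
f-\eta\le f^M\le f,\qquad \kappa_\gamma^M\le\kappa_\gamma+2\eta,\qquad \mathrm{def}^M_\gamma(Z)\le\mathrm{def}_\gamma(Z)+\eta .
$$

Entropy is at most cross-entropy. Applied to the empirical law, this shows that the partition by true labels has $\mathbb E\hat J\le J(Z)$. Applied given $M$, and combined with steps 4 and 3 of the algorithm, it gives
$$
J^M(\hat W)\le\mathbb E\big[-\log\hat\pi_{\hat W}-\theta\log\hat q_{\hat W}(X)\big]\le\mathbb E\hat J_{\rm selected}\le J(Z)+2\lambda K_n-2\eta .
$$
Therefore $0\le\Delta^M(\hat W)\le\Delta(Z)+2\lambda K_n-\eta$. In particular, $\eta\le\mathrm{def}_\gamma(Z)+2\lambda K_n$. Lemma 1 now yields
$$
\mathrm{def}^M_\gamma(\hat W)\le\kappa_\gamma+2\Delta(Z)+4\lambda K_n\le2\,\mathrm{def}_\gamma(Z)+4\lambda K_n,
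\qquad
\mathrm{def}^M_\gamma(Z)\le2\,\mathrm{def}_\gamma(Z)+2\lambda K_n .
$$
By Theorem 2, applied given $M$,
$$
H(Z|\hat W,M)+H(\hat W|Z,M)\le\big(4\,\mathrm{def}_\gamma(Z)+6\lambda K_n\big)/\gamma .
$$
The labelled dataset determines $M$. Conditioning on it can only decrease the left side, and turns it into $\mathbb E\,\widehat{\mathrm{VI}}$. ∎

## 5 Conclusions

A distribution has pure and reliable clusters exactly when two random blocks of its dimensions are nearly independent given the others. The relation is linear and dimension-free, and its dependence on the erasure rate is optimal. The clusters are then essentially unique and can be recovered with no structural information about them.

The absolute constant in Theorem 1 is large and has not been optimized. Algorithm 1 is an exhaustive search, and we do not claim that its sample size is optimal. We also give no estimator of $\kappa_\gamma$. Finding natural classes of distributions on which it can be estimated would turn Theorem 1 into a practical test for the existence of clusters.

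## Appendix A. Auxiliary Lemmas and Proofs

**Proof of Lemma 1.** Put $t(s)=\mathrm{TC}(X_{S_s}|Z)$ and $e(s)=H(Z|X_{S_s})$. Both are nonnegative, $t$ is nondecreasing, and $e$ is nonincreasing. The chain rule gives
$$
f(s)=H(Z)+s\sum_\ell H(X_\ell|Z)-t(s)-e(s). \tag{A.1}
$$
Thus $\Delta(Z)=t(\theta)+e(\theta)\ge0$. Since $\mathrm{def}_\gamma(Z)=t(1)+e(1-\gamma)$, substituting (A.1) into (2) gives
$$
\kappa_\gamma+2\Delta(Z)=\mathrm{def}_\gamma(Z)+t(1-\gamma)+e(1).
$$
Finally, $0\le t(1-\gamma)+e(1)\le\Delta(Z)$. ∎

**Proof of Lemma 2.** Let $m=\lceil2/\gamma\rceil$ and $\kappa=\kappa_{2/m}$. Then $2\le m\le3/\gamma$ and $\kappa\le\kappa_\gamma$.

Fix a partition of the dimensions into blocks $A_1,\dots,A_m$, possibly empty. The subscripts $[j]$, $[-j]$ and $[-jk]$ select block $j$, all blocks but $j$, and all blocks but $j$ and $k$. Define
$$
\varepsilon_{jk}=I(X_{[j]};X_{[k]}|X_{[-jk]}),\qquad \mathcal E=\sum_{j<k}\varepsilon_{jk},
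$$
$$
\beta=\sum_jH(X_{[j]}|X_{[-j]}),\qquad \beta^+=\sum_j\sum_{\ell\in A_j}H(X_\ell|X_{[-j]})\ge\beta .
$$

*Step 1: one Gibbs sweep.* Draw $Y^0\sim P$. For $k=1,\dots,m$, obtain $Y^k$ from $Y^{k-1}$ by redrawing block $k$ from its conditional law under $P$ given the other blocks. Every $Y^k$ has law $P$. Identify $X$ with $Y^m$ and put $U=Y^0$. Each block is redrawn exactly once, so the chain rule gives
$$
H(X|U)=\beta. \tag{A.2}
$$
We claim that
$$
\sum_jI(U;X_{[j]}|X_{[-j]})\le\mathcal E. \tag{A.3}
$$
Put $\iota_j^k=I(U;Y^k_{[j]}|Y^k_{[-j]})$. Then $\iota_j^j=0$. For $k>j$, step $k$ leaves $G=Y^k_{[j]}$ and $R=Y^k_{[-jk]}$ unchanged. Let $O$ and $N$ be the old and new values of block $k$. Since $N$ is independent of $U$ given $(G,R)$,
$$
I(G;N|R,U)\le I(G,U;N|R)=\varepsilon_{jk}.
$$
Consequently,
$$
H(G|R,N,U)\ge H(G|R,U)-\varepsilon_{jk}\ge H(G|R,O,U)-\varepsilon_{jk}.
$$
Also $H(G|R,N)=H(G|R,O)$. Hence $\iota_j^k\le\iota_j^{k-1}+\varepsilon_{jk}$, and summing proves (A.3).

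*Step 2: two consequences.* Under any conditioning, the entropy of $X$ is at least the sum of the entropies of the blocks, each given all the others. By (A.2), (A.3), and the independence of $U$ and $U'$ given $X$,
$$
I(X;U|U')=\beta-H(X|U,U')\le\sum_jI(U,U';X_{[j]}|X_{[-j]})\le2\mathcal E. \tag{A.4}
$$
Similarly, for any set $T$ of dimensions,
$$
\begin{aligned}
H(X_T|U)&=\beta-H(X|X_T,U)\\
&\le\beta-\sum_j\Big[H(X_{[j]}|X_{[-j]},U)-H(X_{T\cap A_j}|X_{[-j]},U)\Big]\\
&\le\mathcal E+\sum_j\sum_{\ell\in T\cap A_j}H(X_\ell|X_{[-j]}).
\end{aligned}
$$
Taking $T=S_s$ gives
$$
f_U(s)\le\mathcal E+s\beta^+,\qquad f_U(1)=\beta. \tag{A.5}
$$

*Step 3: averaging over the blocks.* Assign the dimensions to blocks independently and uniformly. By (1), (2) and concavity,
$$
\mathbb E\mathcal E=\tbinom m2\kappa,\qquad
\mathbb E\beta=m\big[f(1)-f(1-\tfrac1m)\big],\qquad
\mathbb E\beta^+=f'(1-\tfrac1m)\le\mathbb E\beta+m\kappa .
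$$
Put $\rho=2f_U(1/2)-f_U(1)$. Then (A.5) gives
$$
\mathbb E\rho\le m(m-1)\kappa+m\kappa\le m^2\kappa_\gamma. \tag{A.6}
$$
It also gives
$$
I(X;U|X_S)=f(1)-f(1-\gamma)-\beta+f_U(1-\gamma)\le f(1)-f(1-\gamma)-\gamma\beta+\mathcal E+(\beta^+-\beta).
$$
Since $1/m\ge\gamma/4$, concavity implies $\gamma\,\mathbb E\beta\ge4[f(1)-f(1-\gamma/4)]$. By (2),
$$
f(1)-f(1-\gamma)-4\big[f(1)-f(1-\gamma/4)\big]=\kappa_\gamma+2\kappa_{\gamma/2}\le3\kappa_\gamma .
$$
Therefore
$$
\mathbb E\,I(X;U|X_S)\le3\kappa_\gamma+\tfrac12m(m+1)\kappa\le2m^2\kappa_\gamma. \tag{A.7}
$$

*Step 4: making the individual dimensions nearly independent.* Fix the blocks and a set $T$. Given $(X,U)$, draw $U_1$ from the law of $X_{T^c}$ given $(X_T,U)$. Independently, draw $U_2$ from the law of $X_T$ given $(X_{T^c},U)$. Put $Z=(U,U_1,U_2)$ and $a=I(X;U_1,U_2|U)$. Then
$$
a\le2I(X_T;X_{T^c}|U),\qquad
\sum_\ell H(X_\ell|Z)\le\sum_{\ell\in T}H(X_\ell|X_{T^c},U)+\sum_{\ell\notin T}H(X_\ell|X_T,U).
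$$
For a uniformly random $T$, the two right sides have means $2\rho$ and $f_U'(1/2)\le2f_U(1/2)$. As $H(X|Z)=f_U(1)-a$, the mean of $\mathrm{TC}(X|Z)$ is at most $3\rho$.

Since $I(X;Z)=I(X;U)+a$, we also have
$$
I(X;Z|Z')=I(X;Z)-I(Z;Z')\le I(X;U|U')+a,
$$
$$
I(X;Z|X_S)=I(X;Z)-I(X_S;Z)\le I(X;U|X_S)+a .
$$
By (A.4), (A.6) and (A.7), the sum in the lemma, averaged over the blocks and $T$, is at most
$$
7\,\mathbb E\rho+2\,\mathbb E\mathcal E+2m^2\kappa_\gamma\le10m^2\kappa_\gamma\le90\kappa_\gamma/\gamma^2 .
$$
Some fixed choice of the blocks and $T$ satisfies this bound. ∎

Lemma 3 needs three auxiliary results. They concern an arbitrary finite-valued vector $Y=(Y_i)_i$ with law $Q$. For a label $V$ of $Y$, define
$$
\Phi(V)=I(Y;V)+\tfrac23\sum_iH(Y_i|V).
$$
Norms are taken with respect to counting measure. We write $h^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$, and recall that $h^2\le\mathrm{KL}$ and $\|\mu-\nu\|_1\le2h(\mu,\nu)$.

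**Lemma A.1 (Optimal labels).** *The functional $\Phi$ has a minimizer $V$ with the following properties. Let $\mu_v$ be the law of $Y$ given $V=v$, and let $q_v=\prod_iq_{v,i}$ be the product of its marginals. The $q_v$ are distinct, and there is a function $\Gamma\ge0$ such that $\mu_v=\Gamma q_v^{2/3}$ for all $v$. Furthermore,*
$$
\sum_y\Gamma(y)\prod_i|u_i(y_i)|\le\prod_i\|u_i\|_{3/2}\quad\text{for all functions }u_i, \tag{A.8}
$$
$$
\sum_{y:\,y_i=b}\Gamma(y)\prod_{j\ne i}q_{v,j}(y_j)^{2/3}=q_{v,i}(b)^{1/3}\quad\text{for all }v,i,b. \tag{A.9}
$$

*Proof.* Maximize $\mathbb E\log F(Y)$ over the compact convex hull of the functions $q^{2/3}$, where $q$ is a product law. Write a maximizer as a finite convex combination $F=\sum_v\pi_vq_v^{2/3}$, with positive weights and distinct product laws $q_v$. Put $\Gamma=Q/F$ on the support of $Q$, and $\Gamma=0$ elsewhere.

Differentiating from $F$ towards $q^{2/3}$ gives $\sum\Gamma q^{2/3}\le1$ for every product law $q$. By homogeneity, this is (A.8). Since $\sum\Gamma F=1$, equality holds for each $q_v$. Thus $\mu_v:=\Gamma q_v^{2/3}$ is a probability law and $Q=\sum_v\pi_v\mu_v$. This mixture defines $V$.

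Let $g(b)$ be the left side of (A.9). By (A.8) and duality, $\|g\|_3\le1$, while $\sum g\,q_{v,i}^{2/3}=1$. The equality case of Hölder's inequality gives $g=q_{v,i}^{1/3}$. This proves (A.9), and shows that $\mu_v$ has marginals $q_{v,i}$.

For any label $\tilde V$, let $\tilde\pi_v$ be its weights, $\tilde q_v$ the products of its conditional marginals, and $\tilde F=\sum_v\tilde\pi_v\tilde q_v^{2/3}$. By Gibbs' inequality,
$$
\Phi(\tilde V)=\mathbb E\log\frac{\mathbb P(\tilde V|Y)}{\tilde\pi_{\tilde V}\,\tilde q_{\tilde V}(Y)^{2/3}}\ge-\mathbb E\log\tilde F(Y)\ge-\mathbb E\log F(Y).
$$
Equality holds throughout for $V$. ∎

The next lemma shows that a nearly pure component of the minimizer has no other component close to it.

**Lemma A.2 (Isolation).** *There is an absolute constant $c>0$ such that, for the label of Lemma A.1 and all $v\ne v'$,*
$$
h^2(\mu_v,q_v)+h^2(q_v,q_{v'})\ge c .
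$$
*Consequently, $\mathbb P(V\ne V')\le(9/c)\,[\mathrm{TC}(Y|V)+I(Y;V|V')]$.*

*Proof.* Write $\mu=\mu_v$, $q=q_v$ and $r=q_{v'}$. Put $\sigma_i=h^2(q_i,r_i)$ and $\sigma=\sum_i\sigma_i>0$. Then
$$
h^2(q,r)=2-2\prod_i(1-\sigma_i/2)\ge\tfrac12\min(\sigma,1),
$$
so we may assume $\sigma\le1$.

The function $\Gamma_0=q^{1/3}$ satisfies (A.8), by Hölder's inequality. It also satisfies (A.9) for this $v$. For complex $\zeta$, define
$$
u_i=q_i^{2/3}+\zeta\big(r_i^{2/3}-q_i^{2/3}\big),\qquad D(\zeta)=\sum_y\big(\Gamma(y)-\Gamma_0(y)\big)\prod_iu_i(y_i).
$$
By (A.9), the polynomial $D$ has $D(0)=D'(0)=0$.

Jensen's inequality and the bound $q_i^{1/3}r_i^{2/3}\le\frac23\sqrt{q_ir_i}+\frac13r_i$ give
$$
1-\sigma_i\le(1-\sigma_i/2)^{4/3}\le\sum q_i^{1/3}r_i^{2/3}\le1-\sigma_i/3. \tag{A.10}
$$
Since $\sum\Gamma r^{2/3}=1$, we obtain $D(1)\ge1-e^{-\sigma/3}\ge\sigma/6$.

We now bound $D$ on the circle $|\zeta|=\sigma^{-1/2}$. Call a symbol of the $i$th alphabet *bad* if $r_i>4q_i$ there, and *good* otherwise. On bad symbols, $r_i\le4(\sqrt{r_i}-\sqrt{q_i})^2$. Hence their total $r_i$-mass is at most $4\sigma_i$. On these symbols we also have $|u_i|\le\sigma^{-1/2}r_i^{2/3}$.

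On good symbols with $q_i>0$, put $d_i=(r_i/q_i)^{2/3}-1$ and $w_i=1+\zeta d_i$. Elsewhere put $d_i=w_i=0$. Thus $u_i=q_i^{2/3}w_i$ on all good symbols. The bound $|d_i|\le3|\sqrt{r_i/q_i}-1|$ gives $\sum q_id_i^2\le9\sigma_i$. By (A.10) and the bound on the bad mass, $|\sum q_id_i|\le5\sigma_i$. Therefore
$$
\sum q_i|w_i|^2\le1+10|\zeta|\sigma_i+9|\zeta|^2\sigma_i\le1+19\sigma_i/\sigma. \tag{A.11}
$$

The strings with no bad symbol contribute $\sum(\mu-q)\Pi$ to $D(\zeta)$, where $\Pi=\prod_iw_i$. Apply (A.8), for both $\Gamma$ and $\Gamma_0$, to the functions $q_i^{2/3}|w_i|^{4/3}$. With (A.11), this gives $\sum(\mu+q)|\Pi|^{4/3}\le2e^{13}$. By Hölder's inequality, the contribution has modulus at most
$$
(2e^{13})^{3/4}\,\|\mu-q\|_1^{1/4}.
$$

For the remaining strings, let $\tilde u_i=|u_i|$ on good symbols and $\tilde u_i=\sigma^{-1/6}|u_i|$ on bad symbols. By (A.11),
$$
\|\tilde u_i\|_{3/2}^{3/2}\le\sum q_i|w_i|^{3/2}+\big(\sigma^{-2/3}\big)^{3/2}\,4\sigma_i\le1+23\sigma_i/\sigma .
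$$
A string with a bad symbol has $\prod_i|u_i|\le\sigma^{1/6}\prod_i\tilde u_i$. By (A.8), these strings contribute at most $2e^{16}\sigma^{1/6}$ in modulus.

The maximum modulus principle, applied to the polynomial $D(\zeta)/\zeta^2$, now gives
$$
\frac\sigma6\le D(1)\le\sigma\Big[(2e^{13})^{3/4}\|\mu-q\|_1^{1/4}+2e^{16}\sigma^{1/6}\Big].
$$
So $\|\mu-q\|_1$ or $\sigma$ exceeds a positive absolute constant. This proves the first claim.

For the second, let $\mu_{vv'}$ be the law of $Y$ given $(V,V')=(v,v')$. Then
$$
\mathbb E\,h^2(\mu_V,q_V)\le\mathrm{TC}(Y|V),\qquad \mathbb E\,h^2(\mu_{VV'},\mu_{V'})\le I(Y;V|V'),
$$
and the same bounds hold with $V$ and $V'$ exchanged. The triangle inequality along $q_V,\mu_V,\mu_{VV'},\mu_{V'},q_{V'}$ gives
$$
\mathbb E\,h^2(q_V,q_{V'})\le8\,\mathrm{TC}(Y|V)+8\,I(Y;V|V').
$$
Averaging the first claim over the event $V\ne V'$ completes the proof. ∎

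**Lemma A.3 (Derandomization).** *For every label $V$ of $Y$, there is a function $G$ of $Y$ with*
$$
\Phi(G)\le\Phi(V)+2I(Y;V|V')+6\,\mathbb P(V\ne V').
$$

*Proof.* Write $k_y(v)=\mathbb P(V=v|Y=y)$, $\bar k_{v'}(v)=\mathbb P(V=v|V'=v')$ and $p=\mathbb P(V\ne V')$. Let $\omega=(E_v)_v$ be independent standard exponentials, independent of $(Y,V')$. Realize $V$ as the minimizer of $E_v/k_Y(v)$. This gives the correct law of $(Y,V,V')$, and the minimum $\tau$ is a standard exponential independent of that triple.

Given $(\omega,V')$, define weights
$$
b(V')=1,\qquad b(v)=\min\big\{1,(\bar k_{V'}(v)/E_v)^2\big\}\quad(v\ne V').
$$
Entropy is at most cross-entropy, so
$$
H(V|V',\omega)\le\mathbb E\log\sum_vb(v)+\mathbb E\log\frac1{b(V)} .
$$
The exponential density is at most one, and $\int_0^\infty\min\{1,a^2/x^2\}\,dx=2a$. Hence the first term is at most $\mathbb E\sum_{v\ne V'}b(v)\le2p$.

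Put $\Lambda=k_Y(V)/\bar k_{V'}(V)$. The second term equals $2\,\mathbb E[\mathbf 1_{V\ne V'}\log^+(\tau\Lambda)]$, which is at most $2p+2\,\mathbb E[\mathbf 1_{V\ne V'}\log^+\Lambda]$. We have
$$
\mathbb E\log\Lambda=I(Y;V|V'),\qquad \mathbb E[\mathbf 1_{V\ne V'}/\Lambda]\le p,\qquad \mathbb E[\mathbf 1_{V=V'}(1/\Lambda-1)]\le0,
$$
where the inequalities follow by summing over $V$ given $(Y,V')$. Using $\log^+x\le x$ and $\log x\le x-1$,
$$
\mathbb E[\mathbf 1_{V\ne V'}\log^+\Lambda]=\mathbb E\log\Lambda+\mathbb E\big[\mathbf 1_{V\ne V'}\log^+\tfrac1\Lambda\big]+\mathbb E\big[\mathbf 1_{V=V'}\log\tfrac1\Lambda\big]\le I(Y;V|V')+p .
$$
Thus $H(V|V',\omega)\le2I(Y;V|V')+6p$.

For fixed $\omega$, the label $V$ is a function $G_\omega$ of $Y$. Therefore $I(V;V'|\omega)\le I(Y;V')=I(Y;V)$, and
$$
\mathbb E_\omega\Phi(G_\omega)=H(V|\omega)+\tfrac23\sum_iH(Y_i|V,\omega)\le\Phi(V)+2I(Y;V|V')+6p .
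$$
Fix an $\omega$ that satisfies this bound. ∎

**Proof of Lemma 3.** Put $\varepsilon=\mathrm{TC}(X|Z)+I(X;Z|Z')$. Append $Z$ to $X$ as one more dimension, so that $Y=(X_1,\dots,X_L,Z)$. Every label $V$ of $Y$ satisfies
$$
\mathrm{TC}(Y|V)=\mathrm{TC}(X|V)+I(X;Z|V),
$$
$$
I(Y;V)=I(X;Z)-I(X;Z|V)+I(V;X|Z)+I(V;Z|X). \tag{A.12}
$$
Since $3\Phi(V)=I(Y;V)+2\,\mathrm{TC}(Y|V)+2H(Y)$, it follows that
$$
\begin{aligned}
\Psi(V)&:=3\Phi(V)-2H(Y)-I(X;Z)\\
&\;=2\,\mathrm{TC}(X|V)+I(X;Z|V)+I(V;X|Z)+I(V;Z|X).
\end{aligned}
$$
The copy $Z'$ is a label of $Y$ with $\Psi(Z')=2\varepsilon$. Hence the minimizer $V$ of Lemma A.1 has $\Psi(V)\le2\varepsilon$. In particular, $\mathrm{TC}(Y|V)\le2\varepsilon$.

Apply (A.12) conditionally on $V'$. Since $V$ and $V'$ are independent given $Y$, we have $I(V;X|Z,V')\le I(V;X|Z)$ and $I(V;Z|X,V')\le I(V;Z|X)$. Thus $I(Y;V|V')\le\Psi(V)\le2\varepsilon$.

Lemmas A.2 and A.3 now give a function $G=g(X,Z)$ and an absolute constant $C_1$ with
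$$
\Psi(G)=2\,\mathrm{TC}(X|G)+I(X;Z|G)+H(G|Z)+H(G|X)\le C_1\varepsilon .
$$

It remains to remove the dependence on $Z$. Put $\tilde G=g(X,Z')$, so that $(X,\tilde G)$ has the law of $(X,G)$. By symmetry, and by (A.12) applied conditionally on $Z'$,
$$
H(\tilde G|Z)=H(G|Z')=I(Y;G|Z')\le I(X;Z|Z')+H(G|Z)+H(G|X).
$$
Given $X$, the label $\tilde G$ is independent of $Z$. It can therefore be realized as $\varphi(X,\xi)$, where the finite-valued seed $\xi$ is independent of $(X,Z)$. Since $I(X;\xi|\tilde G)\le I(X,\tilde G;\xi)=H(G|X)$,
$$
\mathrm{TC}(X|\tilde G,\xi)+H(\tilde G|Z,\xi)\le\mathrm{TC}(X|G)+H(G|X)+H(\tilde G|Z)\le2\Psi(G)+\varepsilon .
$$
For some fixed value of $\xi$, the clustering $W=\varphi(X,\xi)$ satisfies the lemma with $C_0=2C_1+1$. ∎
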